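# The Matrix Mechanism under Shuffle Differential Privacy with a Quota of Three Messages per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RM² protocol of Luo et al. runs the matrix mechanism in the shuffle model for 0-1 query strategies that form a DAG, and bounds the expected number of messages per user. We give a one-round protocol in which no user ever sends more than three messages. It handles any integer strategy over a domain of size $B$ whose columns are generated by an addition–subtraction chain of length $S$, and any real strategy after rounding. For $\varepsilon\le1$, $\delta\le1/n$ and $n\ge\tilde\Omega((S+B)/\varepsilon^2)$ users, its noise scale is at most $1+o(1)$ times that of the central Gaussian matrix mechanism. Each user sends $1+\tilde O((S+B)/(\varepsilon^2n))$ messages in expectation. We also prove two lower bounds for additive analyzers, which obtain each answer as a real or modular sum over the messages. For such analyzers, three messages cannot in general be reduced to two, and on random workloads our number of extra messages is optimal up to logarithmic factors over a wide range of parameters.

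## 1 Introduction

Differential privacy (DP) [9] is usually studied under one of three trust assumptions.

- In the *central model*, a curator sees all the data and perturbs only the answers.
- In the *local model*, users perturb their own data. No trust is needed, but errors grow with the square root of the number of users $n$.
- In the *shuffle model* [6, 8], messages are anonymized before the analyzer sees them. Central accuracy is often possible, and the main cost is the number of messages.

A *workload* of counting queries is a matrix $W$ applied to the histogram $x$ of the data. The *matrix mechanism* [16] writes $W=RA$, perturbs the answers $Ax$ to the *strategy* $A$, and multiplies by $R$.

Luo, Yu, Dong, Xu, Yang and Yi [18] brought it to the shuffle model with their protocol RM². Suppose $A$ is a 0-1 strategy whose $Q$ queries form a DAG with $E$ edges, and let $\|A\|_1$ be its largest column sum. By their Theorems 4.1 and 4.2, each user sends $1+\tilde O(\|A\|_1(Q+E)/(\varepsilon^2n))$ messages in expectation.

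This result has three limitations. First, it bounds only the expectation. One noise coin in RM² triggers a message for a node and for each of its parents, so a user may have to send many messages at once. A deployed shuffler, however, has to cap what each client can submit, or a single client can pose as many [2]. Second, the noise is calibrated by composition, and so exceeds that of the vector Gaussian mechanism by a factor $\Omega(\sqrt{\min(\|A\|_1,\log(1/\delta))})$. Third, negative entries are not supported, which [18] poses as an open question.

### 1.1 Our Contributions

A protocol has *quota* $k$ if no user sends more than $k$ messages in any execution. It has *overhead* $M$ if, in expectation, a user with no data sends at most $M/n$ messages and any other user at most $1+M/n$. The upper bounds below assume $\varepsilon\le1$ and $\delta\le1/n$, and $B$ denotes the domain size.

1. In Section 3 we give a first protocol, for quotas $k$ that are at least polylogarithmic. When $n\ge\tilde\Omega((1+B/k)(1+Q/k)/\varepsilon^2)$, its overhead is $\tilde O((B+Q+BQ/k)/\varepsilon^2)$.
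2. In Section 4 we prove our main result. If $A$ has a chain of length $S$ (Section 2.3) and $n\ge\tilde\Omega((S+B)/\varepsilon^2)$, then **quota 3** suffices, with overhead $\tilde O((S+B)/\varepsilon^2)$. Both protocols have noise scale at most $1+o(1)$ times the central one.
3. In Section 5 we apply the protocols to range queries, data cubes and real strategies. For constant $\varepsilon$ and $\delta=n^{-\Theta(1)}$, every strategy with $B\le\sqrt n/\mathrm{polylog}\,n$ and polynomially many rows can be run with quota 3 and $1+o(1)$ expected messages.
4. In Section 6 we prove lower bounds for additive analyzers, with $(\varepsilon,\delta)=(1,1/n)$ and $n\ge B$. Quota 2 forces error $B^{\Omega(1)}$ on one-way marginals. On most $Q\times B$ workloads, error $o(\sqrt B)$ requires $nk^2\ge\tilde\Omega(BQ)$, and it requires overhead $\tilde\Omega(BQ/k)$ if $k\le Q/\mathrm{polylog}(nk)$. So for such analyzers the limit $\sqrt n$ above cannot be raised polynomially.

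| Protocol | Strategy | Noise scale relative to central | Quota | Overhead |
|---|---|---|---|---|
| RM² [18] | 0-1 DAG | $\Omega(\sqrt{\min(\lVert A\rVert_1,\log(1/\delta))})$ | $1+Q+E$ | $\tilde O(\lVert A\rVert_1(Q+E))$ |
| Theorem 4.1 | 0-1 DAG | $1+o(1)$ | 3 | $\tilde O(Q+E)$ |
| Theorem 4.1 | chain of length $S$ | $1+o(1)$ | 3 | $\tilde O(S+B)$ |
| Corollary 5.2 | real, rank $r$ | $1+o(1)$ | any $k\ge3$ | $\tilde O(B+Br/k)$ |

*Table 1. Comparison for constant $\varepsilon$, with $n$ as large as each statement requires.*

Our results are asymptotic. The hidden logarithmic factors are larger than those of RM², which therefore still has the smaller overhead when $\|A\|_1$ is small.

### 1.2 Related Work

Frequency estimation and range counting under shuffle-DP were studied in [11, 17]. Besides [18], the closest work is that of Ghazi et al. [12, 13], who sum scalars with $1+o(1)$ expected messages by flooding the shuffler with small zero-sum multisets. We take that device from them. Their analysis charges for an integer combination of these multisets, whereas ours charges only for a fractional one. Section 3 relies on split-and-mix [14, 4], and the decoys of Section 4 form a privacy blanket in the sense of [3].

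Discrete Gaussians were used for DP in [7, 15]. Analyzing their linear images through short kernel vectors is a technique from lattice cryptography [1, 10]. Our carry packets correspond to the gadget lattice of [19].

Asi et al. [2] showed that unbiased or summation protocols need many messages to add arbitrary unit vectors. Their argument uses a very large domain, while Theorem 6.1 concerns $B\le n$. Our quota-2 bound ends with a list-and-packing step like theirs. Theorem 6.1 uses the sparsifiers of Basu et al. [5].

## 2 Preliminaries

### 2.1 Notation

Each of $n$ users holds a value in $[B]\cup\{\perp\}$, where $\perp$ means no data, and $x\in\mathbb N^B$ is the histogram. A strategy is a nonzero $Q\times B$ matrix $A$ with columns $a_v$, and we set $a_\perp=0$. Unmarked norms are Euclidean. Put
$$\Delta=\max_{v,v'\in[B]\cup\{\perp\}}\|a_v-a_{v'}\|,\qquad \sigma_*=\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon .$$

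Throughout, $0<\varepsilon\le1$, $0<\delta\le1/n$, and $n$ exceeds an absolute constant. We use the parameters
$$L=\ln\frac{nBQ}{\delta},\quad \eta=\frac1{\ln(1/\delta)},\quad \xi=c_0\delta,\quad \sigma_0=(1+C_1\eta)\sigma_*,\quad \lambda=\Big\lceil\frac{C_2L^4}{\eta^3\varepsilon^2}\Big\rceil .$$
Here $c_0$ is a small absolute constant and $C_1,C_2$ are large ones, chosen in this order. The notation $\tilde O$ hides factors polylogarithmic in $n,B,Q,1/\delta$ and, for integer strategies, $\Delta$. A hypothesis $n\ge\tilde\Omega(X)$ means that $n$ exceeds $X$ by a sufficiently large such factor.

### 2.2 Differential Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[X\in T]\le e^\varepsilon\Pr[X'\in T]+\delta$ for all $T$, and vice versa. In a shuffle protocol, all users independently apply the same randomizer $\mathcal R$, which outputs a multiset of messages from a countable alphabet. The analyzer's *view* is the union of these multisets. The protocol is *$(\varepsilon,\delta)$-shuffle-DP* if the views on any two datasets differing in one user are $(\varepsilon,\delta)$-indistinguishable.

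For $\varepsilon'\le1$, write $X\approx_{\varepsilon'}X'$ for $(\varepsilon',O(\xi))$-indistinguishability. This relation survives post-processing, mixing, and changes of $O(\xi)$ in total variation. The parameters $\varepsilon'$ add over a constant number of hybrids or independent components. By the choice of $c_0$, it suffices to prove $\approx_\varepsilon$ for neighboring views.

**Lemma 2.1.** *If $X$ is Poisson with mean at least $\lambda$, or a sum of at least $\lambda$ independent fair bits, then $X\approx_{\eta\varepsilon}X+1$.*

*Proof.* With probability $1-\xi$, $X$ is within $O(\sqrt L)$ standard deviations of its mean. In that range, consecutive probabilities have ratio $1\pm O(\sqrt{L/\lambda})$. □

The discrete Gaussian $\mathcal G(\mathcal L,\tau)$ on a lattice $\mathcal L$ gives $y$ probability proportional to $e^{-\|y\|^2/2\tau}$. Let $\psi(\mathcal E)=\mathcal E/2+\sqrt{2\mathcal E\ln(1/\xi)}$.

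**Lemma 2.2.** *Let $G\sim\mathcal G(\mathcal L,\tau)$.*

*(a) [19, Lemma 2.8] For all $t$, $\mathbb E e^{\langle t,G\rangle}\le e^{\tau\|t\|^2/2}$.*

*(b) For $s\in\mathcal L$, the variables $G$ and $G+s$ are $(\psi(\|s\|^2/\tau),\xi)$-indistinguishable.*

*(c) [20, Lemma 3.3 and the proof of Lemma 4.4] Suppose $\mathcal L$ has rank $r$ and contains $r$ independent vectors of length at most $\ell$, where $2\pi^2\tau\ge\ell^2\ln(2r(1+1/\xi))$. Then, for $c\in\operatorname{span}\mathcal L$, the sum $\sum_{y\in\mathcal L+c}e^{-\|y\|^2/2\tau}$ is within a factor $1\pm\xi$ of a number independent of $c$.*

Part (b) follows from (a), because the privacy loss at $G$ is $(\|s\|^2-2\langle s,G\rangle)/2\tau$ and the other direction is symmetric. Since $\ln(1/\xi)=(1+O(\eta))\ln(1.25/\delta)$ and $\Delta^2/\sigma_0^2\le\eta\varepsilon$, our constants give
$$\psi\big((1+O(\eta))\Delta^2/\sigma_0^2\big)\le(1-6\eta)\varepsilon,\qquad \psi(O(1/\lambda))\le\eta\varepsilon. \tag{1}$$

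**Lemma 2.3 (Split-and-mix [14], [4, Lemma 2.1]).** *Let at most $n$ parties each split an element of $\mathbb Z_q$ into $\Theta(\log(qn/\xi'))$ uniformly random additive shares, with a large enough constant. Any two inputs with the same sum give multisets of shares within total variation $\xi'$.*

### 2.3 Counting Queries and the Matrix Mechanism

The central Gaussian matrix mechanism releases $Ax+\mathcal N(0,\sigma_*^2I)$. A protocol with output $\tilde y$ *matches the matrix mechanism* if, for every dataset, unit vector $u$ and $0\le t\le L$,
$$\Pr\big[|\langle u,\tilde y-Ax\rangle|>(1+O(\eta))\sigma_*t\big]\le3e^{-t^2/2}. \tag{2}$$
Note that $\eta\le1/\ln n$. Applying (2) to the rows of $R$ gives the usual Gaussian error bounds for any workload $W=RA$.

A *chain* for an integer strategy is a sequence $g_1,\dots,g_S\in\mathbb Z^Q$ with three properties:

1. $g_j$ is the unit vector $e_j$ for $j\le Q$;
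2. each later term is $g_j=s'g_{j'}+s''g_{j''}$, for some $j',j''<j$ and signs $s',s''$;
3. for every $v\in[B]\cup\{\perp\}$, some term $g_{j_v}$ equals $a_v$.

In a *DAG strategy* [18], the sinks of the DAG are the singleton queries, and every other query is the disjoint union of its children.

**Lemma 2.4.** *A DAG strategy with $E$ edges has a chain of length $Q+E+1$. An integer strategy with $z$ nonzero entries of at most $p$ bits has a chain of length $O((Q+z)p)$.*

*Proof.* For each node $i$ of the DAG, compute $h_i=e_i+\sum_{i'\to i}h_{i'}$, using one addition per edge. Coordinate $i'$ of $h_i$ counts the paths from $i'$ to $i$. Since children partition their parent, $h_i=a_v$ at the singleton $\{v\}$. One more step gives $0=g_1-g_1$. For the second claim, compute all $2^\ell e_i$ with $\ell<p$ and use binary expansions. □

## 3 A First Shuffle-DP Mechanism for Large Quotas

When the quota is large, a user can afford secret sharing. We hide the real messages among dummies and let other users cancel the dummies, one block of $A$ at a time.

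**Theorem 3.1.** *Let $A$ be an integer strategy. There is $k_0=\tilde O(1)$ such that, if $k\ge k_0$ and $n\ge\tilde\Omega((1+B/k)(1+Q/k)/\varepsilon^2)$, some $(\varepsilon,\delta)$-shuffle-DP protocol matches the matrix mechanism with quota $k$ and overhead $\tilde O((B+Q+BQ/k)/\varepsilon^2)$.*

*Proof.* Rescale $A$ by $\lambda$, so that its entries are multiples of $\lambda$. Work modulo $q=\lceil4(n\Delta+L\sigma_0)\rceil$. Let $s$ be the number of shares in Lemma 2.3 for $\xi'=\xi/(2BQ)$, and put $k_0=3s+1$ and $w=\lfloor(k-1)/(3s)\rfloor$. Split $[B]$ into $\lceil B/w\rceil$ blocks $I$, and $[Q]$ into $T=\lceil Q/w\rceil$ blocks $J_1,\dots,J_T$, all of size at most $w$.

*Protocol.* There is a register $i$ of weight $e_i$ for each $i\in[Q]$. There is also a register $(v,t)$ for each $v\in[B]$ and $t\in[T]$, whose weight is $a_v$ with the coordinates in $J_1,\dots,J_{t-1}$ set to zero. To *deposit* a number in a register is to send $s$ shares of it, labeled by that register. A share is worth its number times the register's weight.

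A user holding $v\ne\perp$ sends the message $v$, which is worth $a_v$. Every user also takes at most one of the following roles, each with probability $(1+\eta)\lambda/n$.

- *Dummy$(I)$.* For each $v\in I$, draw a fair bit, send that many copies of $v$, and deposit the negated bit in $(v,1)$.
- *Move$(I,t)$.* For each $v\in I$, draw a uniform $r_v\in\mathbb Z_q$, deposit $-r_v$ in $(v,t)$, and if $t<T$ deposit $r_v$ in $(v,t+1)$. Deposit $\sum_{v\in I}A_{iv}r_v$ in each $i\in J_t$.
- *Noise$(t)$.* Deposit an independent sample of $\mathcal G(\mathbb Z,\sigma_0^2/\lambda)$ in each $i\in J_t$.

The analyzer outputs the total worth of all messages, with coordinates in $[-q/2,q/2)$. By the hypothesis on $n$, the role probabilities sum to at most 1. The quota is $3ws+1\le k$, and the overhead is $O(\lambda s(BT+Q\lceil B/w\rceil))$.

*Accuracy.* Except with probability $e^{-L^2}$, every role is taken between $\lambda$ and $(1+2\eta)\lambda$ times. Fix such an assignment. Let $z$ count the dummies, and let $\zeta$ be the total noise. Dummy and Move roles have total worth zero, so the output is $Ax+\zeta$ modulo $q$. By Lemma 2.2(a), $\zeta$ is subgaussian with variance proxy $(1+2\eta)\sigma_0^2$, and wrap-around has probability at most $e^{-L^2}$. This gives (2).

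*Privacy.* By Lemma 2.3, the view can be simulated within distance $\xi$ from $x+z$ and the register totals. The totals of the registers $(v,t)$ depend triangularly on the uniform pads, so they are uniform and independent of $(z,\zeta)$. Together with $\zeta-Az$, they determine the other totals.

Hence the view can be simulated from the independent pair $(x+z,\,Ax+\zeta)$. The first component costs $2\eta\varepsilon$ by Lemma 2.1. For the second, divide the shift $a_v-a_{v'}$ equally among $\lambda$ noise samples in each coordinate. Lemma 2.2(b) and (1) bound its cost by $\psi(\Delta^2/\sigma_0^2)\le(1-6\eta)\varepsilon$. □

## 4 The Three-Message Mechanism

With quota 3, a user can no longer afford this secret sharing. An example shows what replaces it.

*Example 4.1.* Let $a_v=e_1+\dots+e_Q$, with partial sums $f_j$. Suppose users flood the shuffler with the zero-sum triples $\{f_{j-1},e_j,-f_j\}$. To trade one real message $a_v$ for noise on the $Q$ answers, we must change the counts of all $Q-1$ triples by one. Hiding a change of squared length about $Q$ takes about $Q$ copies of each triple.

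Now work modulo $2^b$ and add the triples $\{2^\ell a_v,2^\ell a_v,-2^{\ell+1}a_v\}$ for $\ell<b$, omitting the final zero. With coefficients $\frac12,\frac14,\dots$, they telescope to exactly one message $a_v$, at squared length below $1/3$. Counts cannot change by fractions. But if the chain is repeated at every scale $2^\ell$, the triples satisfy many short identities, and we will show that privacy then depends only on the fractional cost. △

### 4.1 Mechanism Overview

After doubling every column $O(\log L)$ times, we may assume $\sigma_0^2\ge\lambda/\eta$. This only rescales the problem, and it adds $O(B\log L)$ terms to the chain. Define:

- $h\ge0$, the integer for which $\lambda_h:=\sigma_0^2/4^h$ lies in $[\lambda/\eta,4\lambda/\eta)$, so that $2^h\le\Delta$;
- $q=2^b$, the least power of two above $4n\Delta$;
- $\Lambda=\lambda/\eta^2$.

A *symbol* is a pair $\beta=(j,\ell)$ with $j\in[S]$ and $0\le\ell<b$. Its value is $\mathrm{val}(\beta)=2^\ell g_j\in\mathbb Z_q^Q$. Write $\hat v=(j_v,0)$.

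Each symbol has three *tokens*: $\beta^+$ is worth $\mathrm{val}(\beta)$, while $\beta^-$ and $\beta^*$ are worth $-\mathrm{val}(\beta)$. A message is either a token $\beta^\pm$ or a *pair* $\langle v,\beta\rangle$, which is worth $a_v-\mathrm{val}(\beta)$. A starred token is always sent in a pair with the sender's own value, and this saves a fourth message.

Each user takes one *role*. A role is either a decoy or one of the following *packets*.

| Packet | Tokens | Rate |
|---|---|---|
| cancel (two per symbol) | $\{\beta^+,\beta^-\}$ and $\{\beta^+,\beta^*\}$ | $\Lambda$ |
| carry $c_{j,\ell}$ | $\{(j,\ell)^+,(j,\ell)^+,(j,\ell+1)^*\}$, without the last token if $\ell=b-1$ | $\Lambda$ |
| step $p_{j,\ell}$, for $j>Q$ | $\{(j',\ell)^{s'},(j'',\ell)^{s''},(j,\ell)^*\}$ | $\Lambda$ |
| noise $p_{j,\ell}$, for $j\le Q$, $\ell\le h$ | $\{(j,\ell)^+\}$ | $\lambda$ if $\ell<h$, and $\lambda_h$ if $\ell=h$ |
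| empty | none | $n'-M_0$ |

There is a *decoy* $(u,\beta)$ of rate $\Lambda\mu(\beta)$ for every $u\in[B]\cup\{\perp\}$ and every symbol $\beta$. The probability $\mu(\beta)$ is proportional to the number of packets containing $\beta^*$ plus the number of $u$ with $\hat u=\beta$.

In the table, $n'=(1-\eta)n$, and $M_0=O((Sb+B)\Lambda)$ is the total rate of all roles other than the empty packet. We require $M_0\le\eta n$.

> **Algorithm 1: Local randomizer, on input $v$.** Draw one role, each with probability equal to its rate divided by $n'$.
> 1. For a packet with no starred token, send its tokens, and also send $\hat v^+$ unless $v=\perp$.
> 2. For a packet containing $\beta^*$, send its other tokens and $\langle v,\beta\rangle$.
> 3. For a decoy $(u,\beta)$, send $\langle u,\beta\rangle$, $\beta^+$ and $\langle v,\hat u\rangle$.

> **Algorithm 2: Analyzer.** Add the worths of all messages, lift each coordinate to $[-q/2,q/2)$, and subtract the expected contribution of the noise packets.

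We call the roles in lines 2 and 3 *linked*. Conditioned on a linked role, the symbol paired with the user's own value has law $\mu$.

**Theorem 4.1.** *Let $\varepsilon\le1$ and $\delta\le1/n$. Let $A$ be an integer strategy with a chain of length $S$, and let $n\ge\tilde\Omega((S+B)/\varepsilon^2)$. The protocol above is $(\varepsilon,\delta)$-shuffle-DP, is unbiased, and matches the matrix mechanism. It has quota 3, messages of $O(\log n)$ bits, and overhead $\tilde O((S+B)/\varepsilon^2)$.*

*Proof of all claims except privacy.* The hypothesis on $n$ gives $M_0\le\eta n$. The quota and the message length are immediate. The overhead is at most $3M_0/(1-\eta)$, which in terms of the original chain is $O((S+B\log L)L^9\log(n\Delta)/\varepsilon^2)$.

A user's messages are worth $a_v$ in total, plus $2^\ell e_j$ if she drew the noise packet $p_{j,\ell}$. Each coordinate of the sum is at most $2n\Delta<q/2$ in absolute value, so the lift is exact.

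Along a unit vector, the error is therefore a sum of independent centered terms bounded by $2^{h+1}$. Their total variance is at most
$$\frac n{n'}\Big(4^h\lambda_h+\lambda\sum_{\ell<h}4^\ell\Big)\le(1+O(\eta))\sigma_0^2 .$$
Since $2^hL\le\eta\sigma_0$, Bernstein's inequality gives (2). □

### 4.2 Paying Only for Fractional Shifts

For rates $(\lambda_P)$, define the *energy* of a real vector $z$ as $\mathcal E(z)=\sum_Pz_P^2/\lambda_P$.

**Lemma 4.2.** *Let $N$ have independent coordinates $N_P\sim\mathrm{Poi}(\lambda_P)$, with $\lambda_P\ge\lambda$ and $\sum_P\lambda_P\le n$. Let $U$ be a matrix, and let $\mathcal K\subseteq\ker U$ be a real subspace spanned by integer vectors of length $O(1)$. Let $s$ be an integer vector and $z\in s+\mathcal K$. If $\varepsilon'=\psi(\mathcal E(z)/(1-3\eta))\le1$, then $UN\approx_{\varepsilon'}UN+Us$.*

*Proof.* We first extract discrete Gaussians from $N$. Let $\tau=\lceil CL^3/\eta^2\rceil$ for a large constant $C$. For $|y|\le2\sqrt{\tau L}$, Stirling's formula gives
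$$\Pr[\mathrm{Poi}(\tau)=\tau+y]=\frac{e^{-y^2/2\tau\,\pm\, O(L^{3/2}/\sqrt\tau)}}{\sqrt{2\pi\tau}}\ge\frac{e^{-\eta/2}\,e^{-y^2/2\tau}}{\sqrt{2\pi\tau}} .$$
Let $\Gamma$ be $\mathcal G(\mathbb Z,\tau)$ conditioned on this range. By Lemma 2.2(a), the conditioning removes mass at most $2e^{-2L}$. Also, $\sum_{y\in\mathbb Z}e^{-y^2/2\tau}\ge\sqrt{2\pi\tau}$ by Poisson summation. Hence $\mathrm{Poi}(\tau)$ is a mixture that gives weight $1-\eta$ to $\tau+\Gamma$.

Write $N_P$ as the sum of $\lfloor\lambda_P/\tau\rfloor$ independent $\mathrm{Poi}(\tau)$ blocks and an independent remainder. Let $m_P$ be the number of its blocks drawn from $\tau+\Gamma$. Since $\lambda/\tau$ is at least a large multiple of $L/\eta$, a Chernoff bound gives
$$m_P\ge(1-3\eta)\lambda_P/\tau\quad\text{for all }P,$$
except with probability $ne^{-2L}\le\xi$. Condition on such a choice of blocks and on the values of all other summands. Then replace each $\Gamma$ by $\mathcal G(\mathbb Z,\tau)$, at a total cost of $O(\xi)$.

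Up to a fixed shift, $UN$ is now $U'G$. Here $G\sim\mathcal G(\mathbb Z^m,\tau)$ with $m=\sum_Pm_P\le n$, and $U'$ repeats column $P$ of $U$ exactly $m_P$ times.

Embed $s$ and $\mathcal K$ in $\mathbb R^m$ using the first copy of each column. Let $\mathcal K'$ be spanned by $\mathcal K$ and by the differences of unit vectors that belong to copies of the same column. Then $\mathcal K'\subseteq\ker U'$, and $\mathcal K'$ is spanned by integer vectors of length $O(1)$.

Let $\Pi$ be the orthogonal projection onto $\mathcal K'^\perp$. Since $U'=U'\Pi$, it suffices to compare $\Pi G$ with $\Pi G+\Pi s$. Spreading each $z_P$ evenly over its copies gives a point of $s+\mathcal K'$, so
$$\|\Pi s\|^2\le\sum_Pz_P^2/m_P\le\tau\,\mathcal E(z)/(1-3\eta).$$

As $\mathcal K'$ is rational, $\Pi\mathbb Z^m$ is a lattice. The probability that $\Pi G=y$ is proportional to $e^{-\|y\|^2/2\tau}$ times the Gaussian mass of a coset of $\mathcal K'\cap\mathbb Z^m$ in $\mathcal K'$. By Lemma 2.2(c), that mass is constant up to a factor $1\pm\xi$. Thus $\Pi G$ is within $O(\xi)$ of $\mathcal G(\Pi\mathbb Z^m,\tau)$. Finally, $\Pi s$ lies in this lattice because $s$ is integral, so Lemma 2.2(b) applies. □

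From now on, $U$ has one column for each packet, including the empty one. The column lists the packet's token counts and has a 1 in an extra *counter* coordinate $\#$. The $\lambda_P$ are the packet rates.

**Lemma 4.3.** *Let $y\in\mathbb Z^S$ satisfy $\|y\|_1\le2$ and $\|\sum_jy_jg_j\|\le\Delta$, and let $d=\sum_jy_j\,(j,0)^+$. Then $UN\approx_{(1-6\eta)\varepsilon}UN+d$.*

*Proof.* Let $\mathrm{net}$ be the linear map that sends $\beta^+$ to $e_\beta$, sends $\beta^-$ and $\beta^*$ to $-e_\beta$, and sends $\#$ to 0.

*Completion.* Suppose a combination $z$ of carry, step and noise packets has $\mathrm{net}(Uz)=\mathrm{net}(d')$. We can complete it to a solution of $Uz=d'$ as follows. Give the two cancel packets of $\beta$ the coefficients $(d'-Uz)_{\beta^-}$ and $(d'-Uz)_{\beta^*}$, and then use the empty packet to correct the counter. Completion is linear in $(z,d')$ and preserves integrality.

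*Short kernel vectors.* Define $\partial_j\in\mathbb Z^S$ by $\partial_j=e_j$ for $j\le Q$, and $\partial_j=s'e_{j'}+s''e_{j''}-e_j$ for $j>Q$. The net of $p_{j,\ell}$ is $\partial_j$ placed at level $\ell$. The net of $c_{j,\ell}$ is $2e_{(j,\ell)}-e_{(j,\ell+1)}$, where all terms at level $b$ are read as zero.

For $f\in\mathbb R^S$, put $c_\ell(f)=\sum_jf_jc_{j,\ell}$. The combinations
$$2p_{j,\ell}-p_{j,\ell+1}-c_\ell(\partial_j)\qquad(\ell<b\text{ if }j>Q;\quad\ell<h\text{ if }j\le Q)\tag{3}$$
have net zero. Their completions with $d'=0$ are integer vectors of length $O(1)$ in $\ker U$. Let $\mathcal K$ be their span.

*An integer solution.* The $\partial_j$ form a triangular matrix with diagonal $\pm1$, so $y=\sum_jm_j\partial_j$ for integers $m_j$. Applying the map $e_j\mapsto g_j$ gives $(m_1,\dots,m_Q)=\sum_jy_jg_j$, which has length at most $\Delta$. The completion $s$ of $\sum_jm_jp_{j,0}$ is integral and satisfies $Us=d$.

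*A fractional solution.* Modulo the span of (3),
$$p_{j,0}\equiv2^{-H}p_{j,H}+\sum_{\ell<H}2^{-\ell-1}c_\ell(\partial_j),$$
where $H=b$ for $j>Q$ and $H=h$ for $j\le Q$. Summing with coefficients $m_j$ shows that $s+\mathcal K$ contains the completion $z$ of
$$2^{-h}\sum_{j\le Q}m_jp_{j,h}\;+\;\sum_{\ell<b}2^{-\ell-1}c_\ell(y)\;-\sum_{h\le\ell<b}2^{-\ell-1}\sum_{j\le Q}m_jc_{j,\ell}.$$

The noise packets have energy at most $4^{-h}\Delta^2/\lambda_h=\Delta^2/\sigma_0^2$. The carry packets have energy $O(1+4^{-h}\Delta^2)/\Lambda=O(\eta)\Delta^2/\sigma_0^2$. The same bound holds for the cancel packets, whose nonzero coefficients are negatives of distinct carry coefficients.

The coefficient of the empty packet is minus the sum of all the others. By Cauchy–Schwarz, its energy is at most $M_0/(n'-M_0)=O(\eta)$ times theirs. Hence $\mathcal E(z)\le(1+O(\eta))\Delta^2/\sigma_0^2$, and Lemma 4.2 and (1) finish the proof. □

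*Remark.* No step packet appears in $z$. This is why the rates depend neither on $\|A\|_1$ nor on the depth of the chain.

### 4.3 Hiding the Pairs

*Proof of privacy in Theorem 4.1.* Let the value of one *target* user be $v$ or $v'$, and fix all other values.

*Reduction to Poisson counts.* Generate the other users' roles as an i.i.d. sequence, and assign the first $n-1$ roles to them by a uniformly random bijection. Independently draw $K\sim\mathrm{Poi}(n')$. Then $K\le n-1$ except with probability $e^{-\Omega(\eta^2n)}\le\xi$. Among the first $K$ roles, all role counts are independent Poisson variables with the stated rates. Let $N$ be the vector of packet counts and $D$ the multiset of decoys.

Besides the pair $\langle u,\beta\rangle$, a decoy contributes $\mathrm{rest}(u,\beta)=\beta^++\hat u^*+\#$. Let $D_1$ be the multiset of pairs sent by the target, and put
$$d=(\text{the tokens }\beta^\pm\text{ sent by the target})-\sum_{(u,\beta)\in D_1}\mathrm{rest}(u,\beta).$$

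The view can be simulated within $O(\xi)$ from $(UN+d,\ D+D_1)$ in four steps.

1. Add $\mathrm{rest}(u,\beta)$ to the first component for every element of the second. This yields the number $K$, together with the combined tokens of the first $K$ roles and the target's tokens $\beta^\pm$.
2. Draw $n-1-K$ fresh roles, and add their tokens and decoys.
3. Pair the starred tokens with the values of distinct non-target users, chosen uniformly at random. This has the right law, because each role has at most one starred token and the bijection was uniform.
4. Output these pairs, the unstarred tokens, and a pair for each element of the decoy multiset.

The target's role is independent of her value, so we may condition on whether it is linked.

*Unlinked roles.* Fix the role. Then $D_1$ is empty, and changing $v$ to $v'$ changes $d$ by $\hat v'^+-\hat v^+$, with any term for $\perp$ omitted. Lemma 4.3 applies.

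*Linked roles.* Let $\kappa(\beta)$ denote the cancel packet $\{\beta^+,\beta^*\}$. From the definition of $d$,
$$d=\begin{cases}\hat v^++U\big(P-\kappa(\beta)-\kappa(\hat v)\big)&\text{for a packet }P\text{ containing }\beta^*,\\ \hat v^+-U\big(\kappa(\hat u)+\kappa(\hat v)\big)&\text{for a decoy }(u,\beta).\end{cases}$$
Both arguments of $U$ are integer vectors of energy $O(1/\lambda)$. Applying Lemma 4.2 with $\mathcal K=0$ to each fixed role gives
$$(UN+d,\ D+D_1)\approx_{\eta\varepsilon}(UN+\hat v^+,\ D+D_1).$$
On the right, the two components are independent.

For each $u$, the multiset $D$ has $\mathrm{Poi}(\Lambda)$ elements with first entry $u$, and their symbols are i.i.d. with law $\mu$. By Lemma 2.1, adding one more such element costs $\eta\varepsilon$. We use this twice. First, if the target drew a decoy, we condition on $u$ and remove $(u,\beta)$. What remains of $D_1$ is her own pair, whose symbol has law $\mu$ over all linked roles, so we remove that too. Therefore
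$$(UN+d,\ D+D_1)\approx_{3\eta\varepsilon}(UN+\hat v^+,\ D).$$
The same holds for $v'$, and Lemma 4.3 connects the two right-hand sides. The total cost is $3\eta\varepsilon+(1-6\eta)\varepsilon+3\eta\varepsilon=\varepsilon$. □

## 5 Applications

### 5.1 Range Queries

**Corollary 5.1.** *Let $d$ be constant and $n\ge\tilde\Omega(B^d/\varepsilon^2)$. All range queries over $[B]^d$ can be answered under $(\varepsilon,\delta)$-shuffle-DP with quota 3 and overhead $\tilde O(B^d/\varepsilon^2)$. With probability $0.99$, the maximum error is $O(\varepsilon^{-1}\log^{d+1/2}B\sqrt{\log(1/\delta)})$.*

*Proof.* The range tree is a DAG strategy with $O(B^d)$ nodes and edges [18, Section 5.3], and it has $\Delta=O(\log^{d/2}B)$. Each range is a sum of $O(\log^dB)$ nodes. Apply Lemma 2.4 and Theorem 4.1, and then (2) with $t=O(\sqrt{\log B})$ and a union bound. □

The corresponding bound in [18] has $\log^{3d/2+1/2}B$ in place of $\log^{d+1/2}B$.

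### 5.2 Data Cubes and Signed Strategies

The data cube strategy in [18] with $c$ cuboids is a DAG strategy with $\Delta\le\sqrt{2c}$. Under the hypothesis of Theorem 4.1, it runs with quota 3 and overhead $\tilde O((Q+E)/\varepsilon^2)$, which removes a factor $c$ up to logarithms.

Signed strategies need no extra work. The Haar wavelet has a chain of length $O(B)$, obtained by adding or subtracting one unit vector along each tree edge. The Walsh–Hadamard strategy has a chain of length $O(B\log B)$, given by the butterfly network, even though all its entries are nonzero.

### 5.3 Arbitrary Strategies

**Corollary 5.2.** *Let $A$ be a real strategy of rank $r$, let $k\ge3$, and let $n\ge\tilde\Omega((1+B/k)(1+r/k)/\varepsilon^2)$. Some $(\varepsilon,\delta)$-shuffle-DP protocol matches the matrix mechanism with quota $k$ and overhead $\tilde O(B(1+r/k)/\varepsilon^2)$.*

*Proof.* Express the columns in an orthonormal basis of their span, so that there are $r\le B$ rows. Our proofs remain valid with the original, larger value of $L$. Rescale so that $\Delta=n^2\sqrt r$, and round all entries to integers. This changes $\Delta$ by a factor $1\pm n^{-2}$ and moves $Ax$ by at most $\Delta/n\le\eta\sigma_*$. Both changes are absorbed in (2), which is trivial for $t\le1$.

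For $k\ge k_0$, use Theorem 3.1. Otherwise use Theorem 4.1, with the chain of length $\tilde O(Br)$ from Lemma 2.4. □

## 6 Lower Bounds

Call a protocol *additive* if its answer to each query $i$ is congruent, modulo $q_i$, to $c_i+\sum_yg_i(y)$, where the sum runs over the view. Here $g_i$ is any real function of a message, $c_i$ is a constant, and $q_i\in[n,\infty]$, with $q_i=\infty$ meaning equality. The randomizer is unrestricted. RM² is additive, and so are our two protocols when $A=W$.

In this section, *private* means $(1,1/n)$-shuffle-DP. Fix a small absolute constant $\gamma$. A protocol has *error $\alpha$* if, on every dataset, each single answer is off by more than $\alpha$ with probability at most $\gamma$. Inside proofs, $O(\cdot)$ does not depend on $\gamma$, while $O_\gamma(\cdot)$ may.

**Theorem 6.1.** *There is $c>0$ such that, for all large $B$ and all $Q$, the following holds for all but a $2^{-BQ/100}$ fraction of the workloads $W\in\{0,1\}^{Q\times B}$. Every private additive protocol for $W$ with $n\ge B$ users, quota $k\ge1$, overhead $M$ and error $c\sqrt B$ satisfies*
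$$(M+B+k)\,k\log^2(nk)\ge cBQ .$$

**Theorem 6.2.** *Let $B=2^d$ be large, and let $W$ be the $d$ one-way marginals over $\{0,1\}^d$. For every $n\ge B$, every private additive protocol for $W$ with quota 2 has error $\Omega(B^{1/8}/\log^{3/2}B)$.*

*Remark.* With $A=W$, the matrix mechanism has error $O(\sqrt{Q\log n})$. So, for additive protocols, the theorems have three consequences.

1. When $3\le k\le Q/\mathrm{polylog}\,n$ and $Q\le B/\mathrm{polylog}\,n$, the overhead $\tilde O(BQ/k)$ of our protocols is optimal on most workloads, up to logarithms.
2. One may always take $M=nk$. Let $B=n^{1/2+a}$ and $Q=\sqrt n$, for a constant $0<a\le1/2$. Then even quota $n^{a/3}$ loses a factor $\Omega(n^{a/2}/\sqrt{\log n})$ against the matrix mechanism on most workloads.
3. One-way marginals have a chain of length $B$. For $n=B^2$, quota 3 gives error $O(\log B)$, while quota 2 gives error $B^{\Omega(1)}$.

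Both proofs start from the next lemma. A *character* is a map from messages to unit complex numbers, extended multiplicatively to integer combinations of messages. Set $W_{i\perp}=0$.

**Lemma 6.3.** *Suppose an additive protocol has error $\alpha\ge1$ and $n\ge4\pi\alpha/\gamma$. For each query $i$ there are a character $\chi_i$, a unit complex number $\phi_i$, and $\omega_i\in[\gamma/2\alpha,\gamma/\alpha]$ such that, for all $v\in[B]\cup\{\perp\}$,*
$$\mathbb E\,\big|\chi_i(\mathcal R(v))-\phi_ie^{\mathrm i\omega_iW_{iv}}\big|^2=O(\gamma/n).$$

*Proof.* Choose $\omega_i$ in the interval, and make it a multiple of $2\pi/q_i$ if $q_i$ is finite. Let $\chi_i(y)=e^{\mathrm i\omega_ig_i(y)}$ and $\zeta_v=e^{-\mathrm i\omega_iW_{iv}}\,\mathbb E\chi_i(\mathcal R(v))$. Accuracy on the dataset with $t$ copies of $v$ and $n-t$ copies of $\perp$ gives
$$|e^{\mathrm i\omega_ic_i}\zeta_v^t\zeta_\perp^{n-t}-1|\le3\gamma\qquad(0\le t\le n).$$
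Hence $|\zeta_v|\ge1-O(\gamma/n)$.

Let $\theta=\arg(\zeta_v/\zeta_\perp)\in(-\pi,\pi]$. Every $t\theta$ with $t\le n$ is within $O(\gamma)$ of $2\pi\mathbb Z$. By induction on $t$, the nearest multiple is 0, so $|\theta|=O(\gamma/n)$. With $\phi_i=\zeta_\perp/|\zeta_\perp|$, the expectation in the statement equals $2-2|\zeta_v|\cos\theta=O(\gamma/n)$. □

### 6.1 Random Workloads

We turn a good protocol into a short description of a small set that contains half the rows of $W$. The description comes from the following result.

**Lemma 6.4 ([5, Theorem 1.5 and Fact 2.1]).** *Let $\mathbb G$ be a finite abelian group. For characters $\chi$ of $\mathbb G$, let $F(\chi)=\sum_{f\in\mathbb G\setminus\{0\}}\pi_f|1-\chi(f)|^2$, where $\pi_f\ge0$. One can keep $O(\log|\mathbb G|)$ of the terms with $\pi_f>0$ and give them new nonnegative weights, so that the resulting sum $F'$ satisfies $F/2\le F'\le3F/2$.*

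*Proof of Theorem 6.1.* Let $\alpha=c\sqrt B$, with $c$ small compared with $\gamma$.

*Step 1: an experiment with a ghost sample.* Draw $v\in[B]$ uniformly and $X_0\sim\mathcal R(v)$. Draw independent $X_j,X_j'\sim\mathcal R(\perp)$ for $1\le j<n$. Put
$$V=(V_1,V_2)=\Big(X_0+\sum_{j\ge1}X_j,\ \sum_{j\ge1}X_j'\Big),\qquad Y=V_1+V_2 .$$

Let $p_u(V)=\Pr[v=u\mid V]$, and let Bad be the event $Bp_v(V)>6$. Let $P_u$ be the law of $V$ given $v=u$, and let $P$ be the average of these laws. For $T=\{V:Bp_u(V)>6\}$, privacy gives
$$P_u(T)\le eP(T)+1/n\le(e/6)P_u(T)+1/n .$$
So $\Pr[\mathrm{Bad}]\le2/n$.

Let $\Omega_Y$ consist of the distinct messages in $Y$ and $B$ formal messages $\star_1,\dots,\star_B$. For a character $\chi$ on $\Omega_Y$, define
$$Z(\chi)=n|\chi(X_0)-\chi(\star_v)|^2+\sum_{j\ge1}|\chi(X_j)-\chi(X_j')|^2,\qquad F(\chi)=\mathbb E[Z(\chi)\mid Y].$$
Extend each $\chi_i$ by $\chi_i(\star_u)=\phi_ie^{\mathrm i\omega_iW_{iu}}$. Lemma 6.3 gives $\mathbb EZ(\chi_i)=O(\gamma)$. By Markov's inequality, we can fix a value of $Y$ with
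$$|Y|\le4(2M+k),\qquad \Pr[\mathrm{Bad}\mid Y]\le8/n,\qquad \frac1Q\sum_iF(\chi_i)=O(\gamma).$$
All probabilities in Step 2 are conditioned on this $Y$.

Call $w\in\{0,1\}^B$ *$(F,\theta)$-admissible* if $F(\chi)\le\theta$ for some character $\chi$ with $\chi(\star_u)=\phi e^{\mathrm i\omega w_u}$ for all $u$, where $|\phi|=1$ and $\omega\in[\gamma/2\alpha,\gamma/\alpha]$. At least half the rows of $W$ are $(F,O(\gamma))$-admissible.

*Step 2: at most $2^{0.95B}$ vectors are $(F,O(\gamma))$-admissible.* The set $H=\{u:\Pr[v=u]\ge1/(2B)\}$ has probability at least $1/2$. Each $u$ has $\Pr[v=u,\neg\mathrm{Bad}]\le6/B$, so $|H|\ge B/13$.

Work in the space $L^2$ of the law of $V$. The functions $\ell_u=Bp_u\cdot\mathbf 1[Bp_u\le6]$ have norm at most 6. Neither they nor $H$ depend on $w$.

Let $w$ be admissible with witnesses $\chi,\phi,\omega$, and put
$$f(V)=\operatorname{Im}\big(\chi(V_1)\overline{\chi(V_2)}\,\bar\phi\, e^{-\mathrm i\omega/2}\big),\qquad |f|\le1 .$$
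Condition on $v$, $X_0$ and the unordered pairs $\{X_j,X_j'\}$. These determine $Y$ and $Z=Z(\chi)$, and the orders within the pairs are still independent and uniform. So the conditional mean of $f$ is
$$\operatorname{Im}\big(\chi(X_0)\bar\phi e^{-\mathrm i\omega/2}\big)\cdot\prod_{j\ge1}\operatorname{Re}\big(\chi(X_j)\overline{\chi(X_j')}\big).$$
The first factor is within $\sqrt{Z/n}$ of $(2w_v-1)\sin(\omega/2)$. The product lies in $[-1,1]$ and is within $Z/2$ of 1.

Call $u\in H$ *good* if $\mathbb E[Z\mid v=u]\le1$ and $\Pr[\mathrm{Bad}\mid v=u]\le n^{-1/2}$. By Markov's inequality, at most $2B(F(\chi)+8/\sqrt n)=O(\gamma B)$ elements of $H$ are not good. Since $B\le n$ and $c$ is small, $\omega\ge20/\sqrt n$. Thus every good $u$ satisfies
$$(2w_u-1)\langle\ell_u,f\rangle=B\Pr[v=u]\,(2w_u-1)\,\mathbb E[f\mathbf 1_{\neg\mathrm{Bad}}\mid v=u]\ge\frac12\Big(\frac12\sin\frac\omega2-\frac2{\sqrt n}\Big)\ge\frac{\gamma}{40\alpha}.$$

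The perceptron theorem [21] states that vectors of norm at most $\rho$, separated with margin $\nu$ by a vector of norm at most 1, are also separated by a signed sum of at most $(\rho/\nu)^2$ of them, with repetition allowed. Here $(\rho/\nu)^2=(240\alpha/\gamma)^2\le\gamma B$.

Hence $w$ is determined by three things: its entries outside $H$, such a signed sum of the $\ell_u$, and the $O(\gamma B)$ positions in $H$ that the sum misclassifies. The number of choices is at most
$$2^{B-B/13+O(\gamma\log(1/\gamma))B}\le2^{0.95B}.$$

*Step 3: a short description.* The function $F$ is a sum of terms $\pi_f|1-\chi(f)|^2$ with $f\in\mathbb Z^{\Omega_Y}\setminus\{0\}$ and $\|f\|_1\le2k$. The total weight is at most $2n$.

Apply Lemma 6.4 to $\mathbb Z_m^{\Omega_Y}$ with $m=\lceil nk/\gamma\rceil$. The result $F'$ has $J=O_\gamma(|\Omega_Y|\log(nk))$ terms. Averaging $F'\le3F/2$ over all characters of this group shows that $F'$ has total weight at most $3n$.

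Rounding the values of an arbitrary character to $m$-th roots of unity changes $F$ and $F'$ by $O(nk/m)=O(\gamma)$. Rounding the weights of $F'$ to multiples of $\gamma/J$ changes $F'$ by $O(\gamma)$. After rounding the weights, every character therefore satisfies
$$F'\le2F+O(\gamma)\qquad\text{and}\qquad F\le2F'+O(\gamma).$$
So for a suitable absolute constant $C$, the set of $(F',C\gamma)$-admissible vectors contains half the rows of $W$. By Step 2, it has at most $2^{0.95B}$ elements.

Number the messages in $Y$ arbitrarily. Since $|\Omega_Y|\le3nk$, each term of $F'$ takes $O_\gamma(k\log(nk))$ bits. The set is thus specified by
$$O_\gamma\big((M+B+k)\,k\log^2(nk)\big)\text{ bits},$$
in an encoding that does not depend on the protocol.

*Step 4: counting.* A fixed set of size at most $2^{0.95B}$ contains half the rows of a random $W$ with probability at most $2^Q2^{-BQ/40}$. Take a union bound over all descriptions of at most $BQ/100$ bits. It shows that at most a $2^{-BQ/100}$ fraction of workloads have a description this short. For all others, the length in Step 3 exceeds $BQ/100$, which proves the theorem once $c$ is small enough. □

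### 6.2 Two Messages

*Proof of Theorem 6.2.* We may assume $1\le\alpha\le B^{1/8}$. Pad every user's output to exactly two messages, using a blank message on which all $\chi_i$ equal 1. The view determines the number of blanks.

Work in the torus $(\mathbb R/2\pi\mathbb Z)^d$ with the $\ell_\infty$ distance. Put $G(y)=(\arg\chi_i(y))_i$, $\varphi=(\arg\phi_i)_i$ and $\theta_v=(\omega_iW_{iv})_i$. By Lemma 6.3, the messages $y,y'$ of a user holding $v$ satisfy
$$\mathbb E\operatorname{dist}\big(G(y)+G(y'),\,\varphi+\theta_v\big)^2=O(d/n).\tag{4}$$

Cut the torus by a uniformly shifted grid of side $s\in[\gamma/(100\alpha),\gamma/(50\alpha)]$, and let $r=s/(100d)$. For a point $p$, let $I(p)$ be the unit vector indexed by its cell, multiplied by $\min(1,\operatorname{dist}(p,\text{cell boundaries})/r)$. The map $I$ is $(\sqrt2/r)$-Lipschitz into $\ell_2$. Define
$$\Psi(y)=I(G(y))-I(\varphi-G(y)).$$
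Then $\|\Psi(y)+\Psi(y')\|\le(2\sqrt2/r)\operatorname{dist}(G(y)+G(y'),\varphi)$.

Consider the dataset $(v,\perp,\dots,\perp)$. An adversary sums $\Psi$ over the view and subtracts the mean contribution of the last $n-1$ users. This leaves the first user's vector plus independent centered noise. By (4), for every grid shift, the noise variances of the coordinates sum to at most some $K=O_\gamma(d^3\alpha^2)$, and we take $K\ge1$.

The adversary *marks* a cell if its coordinate has absolute value at least $1/2$, or if its noise variance is at least $1/1000$. We discard four events.

1. More than $1404K$ cells are marked. The expected number of noise coordinates of size at least $1/2$ is at most $4K$, so this has probability at most $0.01$.
2. One of the first user's four points $G(y),G(y'),\varphi-G(y),\varphi-G(y')$ is within $r$ of a boundary. This has probability at most $8dr/s=0.08$. Otherwise her vector is integral, with $\ell_1$-norm at most 4.
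3. Her vector is integral, but a cell in its support is unmarked. By Chebyshev's inequality, this has probability at most $0.016$.
4. Her distance in (4) exceeds $s$. This has probability $O_\gamma(d\alpha^2/n)\le0.01$.

Outside these events, some signed sum of at most four centers of marked cells lies within $2s$ of $2(G(y)+G(y')-\varphi)$, and hence within $4s$ of $2\theta_v$. The points $2\theta_u$ are at least $50s$ apart, so each signed sum is this close to at most one of them.

The adversary lists all $u$ obtained in this way, and lists nothing if more than $1404K$ cells are marked. The list always has size $O(K^4)$, and it contains $v$ with probability at least $0.88$.

By privacy, on the all-$\perp$ dataset the list contains each $v$ with probability at least $1/4$. Summing over $v$ gives $K^4=\Omega(B)$, that is, $\alpha=\Omega(B^{1/8}/d^{3/2})$. □

## 7 Conclusions

We showed that the Gaussian matrix mechanism can be run under shuffle-DP with at most three messages per user, once $n$ exceeds $(S+B)/\varepsilon^2$ by a polylogarithmic factor. The overhead is governed by the arithmetic cost of the strategy. For additive analyzers, the quota is best possible in general, and the overhead is nearly optimal on random workloads in the range given in Section 6.

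Three questions remain.

1. Do the lower bounds hold for analyzers that are not additive? Our proofs use additivity in Lemma 6.3.
2. Can the logarithmic factors in Theorem 4.1 be reduced enough to make the protocol practical?
3. Is there an explicit workload for which a constant quota forces an overhead polynomially larger than $B+Q$?
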